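\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}

\newcommand{\Zp}{\mathsf{Z}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A tradeoff between quantum memory and reheating for estimating partition functions from Gibbs-state reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider quantum algorithms that estimate the partition function $\Zp(+\infty)$ of a Hamiltonian $H:\chi\to\{0,\dots,n\}$ to relative error $\epsilon$, and that see $H$ only through reflections about its coherent Gibbs states. Chen and Nannicini gave a lower bound of $\varOmega(1/\epsilon)$ reflections. We show that the cost rises to $|\chi|^{\varOmega(1)}$ if the algorithm has little quantum memory and seldom reverses the direction of the temperature. Precisely, let $n\ge\frac15\ln|\chi|$ and $|\chi|^{-c}\le\epsilon\le1/4$, where $c>0$ is a small constant. An algorithm that makes at most $|\chi|^c$ reflections, along at most $P$ monotone sweeps of the temperature, must store
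\[
\varOmega\left(\log|\chi|+\frac{\log^2|\chi|}{\epsilon P}\right)
\]
qubits, however much classical memory it has. For every $P\ge1$ we attain this bound up to a factor polylogarithmic in $\log|\chi|$, $\log n$ and $1/\epsilon$, with a number of reflections polynomial in these three quantities. The algorithm reads $\ln\Zp(+\infty)$ from the leading non-adiabatic phase of a geometric cooling schedule.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Gibbs distribution gives each configuration of a system a weight that decays exponentially with its energy, and the partition function is the total weight. At infinite temperature this is the number of configurations, which is usually known. At zero temperature it is the number of configurations of zero energy. Counting the colorings or the matchings of a graph are examples of problems that reduce to comparing the two values \cite{SVV09}.

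The standard way to compare them is annealing, in which the system is cooled in small steps and the change of the partition function is estimated along the way \cite{BSVV08,SVV09,Kol18}. Quantum versions of annealing carry a coherent encoding of the Gibbs distribution from one temperature to the next, by means of measurements of, or reflections through, that encoding \cite{SBBK08,Mon15,HW20,AHN22,CH23}.

Chen and Nannicini \cite{CN24} proposed a model in which these reflections are the only access to the Hamiltonian. They gave a lower bound of $\varOmega(1/\epsilon)$ reflections for relative error $\epsilon$, and asked for a bound that also involves the size of the configuration space $\chi$. Their model places no condition on the order in which temperatures are visited. Yet the usual way to reach precision $\epsilon$ with $1/\epsilon$ reflections is to alternate between two of them, which here means heating and cooling the system $1/\epsilon$ times. An annealer only cools. We ask what it costs to give up the alternation.

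The answer is that it costs quantum memory, and we determine how much up to logarithmic factors. In the main range of parameters, an algorithm that only cools needs either $|\chi|^{\varOmega(1)}$ reflections or $\varOmega(\log^2|\chi|/\epsilon)$ qubits. An algorithm that stores only a constant number of Gibbs states needs either $|\chi|^{\varOmega(1)}$ reflections or $\varOmega(\log|\chi|/\epsilon)$ reversals of the temperature. These are the two ends of a single tradeoff, and every point of it can nearly be achieved.

We first define the model, review earlier bounds and state our results. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:upper} gives the algorithm, and Section~\ref{sec:conclusion} lists the questions that remain.

\subsection{Notation}
The constants in $\cO$ and $\varOmega$ are absolute. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the trace norm, and $v^\tp$ for the transpose without conjugation. If $M$ acts on $m$ registers, $M^{\tp_j}$ is its partial transpose on registers $j+1,\dots,m$.

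\subsection{Basic definitions}
Let $\chi$ be a finite set, and put
\[
N=|\chi|,\qquad q=\ln N .
\]
A \emph{Hamiltonian} is a function $H:\chi\to\{0,\dots,n\}$ with minimum $0$. Its \emph{partition function} and its \emph{Gibbs state} at inverse temperature $\beta\ge0$ are
\[
\Zp(\beta)=\sum_{x\in\chi}e^{-\beta H(x)},\qquad
\ket{\mu_\beta}=\frac1{\sqrt{\Zp(\beta)}}\sum_{x\in\chi}e^{-\beta H(x)/2}\ket x ,
\]
with limits taken for $\beta=+\infty$. The state $\ket{\mu_0}$ is the uniform superposition and can be prepared for free. An algorithm \emph{estimates $\Zp(+\infty)$ with error $\epsilon$} if, for every $H$, its output $\hat Z$ satisfies $|\hat Z-\Zp(+\infty)|\le\epsilon\Zp(+\infty)$ with probability at least $2/3$.

The oracle of \cite{CN24} is $R_\beta=I-2\ket{\mu_\beta}\bra{\mu_\beta}$. Our lower bound also allows a stronger one. Add a basis vector $\ket\bot$ to $\Cx^\chi$ and set
\[
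U_\beta=I-2\ket{\nu_\beta}\bra{\nu_\beta},\qquad \ket{\nu_\beta}=\frac{\ket\bot-\ket{\mu_\beta}}{\sqrt2}.
\]
This unitary exchanges $\ket\bot$ and $\ket{\mu_\beta}$. One call therefore prepares a Gibbs state, and two calls implement $R_\beta$.

An \emph{$(S,P,T)$-algorithm} runs in stages. At the start of a stage it chooses $\beta\in[0,+\infty]$ from the contents of its classical memory. During the stage it makes one or more calls to the controlled versions of $R_\beta$ and $U_\beta$. It may interleave them with any operations and measurements that do not depend on $H$, on a workspace of any size. For every sequence of measurement outcomes we require the following.
\begin{itemize}
\item At most $S$ qubits are kept from one stage to the next. The classical memory is unbounded and is always kept.
\item The sequence of chosen values $\beta$ can be cut into at most $P$ consecutive pieces, each nondecreasing or nonincreasing. We call these pieces \emph{sweeps}.
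\item There are at most $T$ calls in total.
\end{itemize}
An algorithm that only cools, with an adaptive schedule or a fixed one, has $P=1$.

\subsection{Existing lower bounds}
For classical algorithms that receive Gibbs samples, lower bounds on the number of samples are given in \cite{Kol18,HK20}, and were recently sharpened by a logarithmic factor in \cite{GLY26}.

For the number of reflections, the bound of \cite{CN24} is $\varOmega(1/\epsilon)$. The report \cite[Section 10.35.1]{Sen26} announces a bound that grows as the square root of $\log(|\chi|/\Zp(+\infty))$. For quantum Hamiltonians, \cite{WSS26} bounds the number of queries to a block encoding, using the fact that thermal states do not reveal a shift of all energies. Our hard instances also hide a shift, of the nonzero energies only. None of these bounds involves the memory or the order of the temperatures. Bounds polynomial in $|\chi|$ are known for approximate counting when the only nontrivial state available is $\ket{\mu_{+\infty}}$ \cite{AKKT20,BR20}.

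The closest results on quantum memory concern two parties who estimate the overlap of their $N$-dimensional states. With classical communication they need $\varOmega(\sqrt N)$ copies \cite{ALL22}, and with $S$ qubits of communication they need $\varOmega(\sqrt{N/2^S})$ copies \cite{AS24}; see also \cite{GHYZ24}. This bound becomes trivial once a single state fits in the message. We need to treat memories that hold many states and are passed through many stages.

\subsection{Contributions}
\begin{theorem}[Informal]\label{thm:lower_informal}
There is a constant $c>0$ such that, for $N^{-c}\le\epsilon\le1/4$ and $T\le N^c$, every $(S,P,T)$-algorithm that estimates $\Zp(+\infty)$ with error $\epsilon$ has
\[
S=\varOmega\left(q+\frac{q^2}{\epsilon P}\right)\ \text{ if } n\ge \frac q5,
\qquad
S=\varOmega\left(q+\frac{q}{\epsilon P}\right)\ \text{ if } n\ge 2 .
\]
\end{theorem}

\begin{theorem}[Informal]\label{thm:upper_informal}
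Let $X=q\ln(en)/\epsilon$. For every $P\ge1$, one can estimate $\Zp(+\infty)$ with error $\epsilon$ using $P$ cooling sweeps, $X^{\cO(1)}$ reflections, and $\cO\big((q+q^2/(\epsilon P))\log^4X\big)$ qubits.
\end{theorem}

If $n\ge q/5$ and $X$ is at most a sufficiently small power of $N$, the two theorems match up to the factor $\log^4X$, for all $P$. This includes the usual situation in which $n$ and $1/\epsilon$ are polynomial in $\log|\chi|$.

Theorem~\ref{thm:lower_informal} depends on the assumption, made in \cite{CN24} as well, that $H$ cannot be evaluated. Given $U_\beta$ and the values of $H$, the classical estimator of \cite{BSVV08} runs in one sweep with $S=0$ and polynomially many calls. The algorithms of \cite{Mon15,HW20,AHN22,CH23} evaluate $H$ when they estimate ratios of partition functions, so the theorem does not apply to them. It shows that a cooling algorithm with few qubits becomes exponentially slower without such evaluations.

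The idea of the lower bound is geometric. The Gibbs states of $H$ trace a curve on the unit sphere. We construct two random Hamiltonians, with different values of $\Zp(+\infty)$, whose curves are related by a rotation $F_\beta$ that moves by only $\cO(\epsilon/q)$ over the whole range of temperatures. A constant rotation is invisible, because the energies are assigned to the configurations at random. A change of the rotation between two stages can be detected only through the stored qubits, and we show that its effect is at most $\cO(S/q)$ times its size. A sweep thus gains an advantage of $\cO(\epsilon S/q^2)$, essentially regardless of how many of the $N^c$ calls it uses.

\section{Quantum lower bound}\label{sec:lower}
In this section $N$ is sufficiently large, and $o(1)$ refers to $N\to\infty$, uniformly in the other parameters. We fix $c=1/3000$, with no attempt at optimization. The letter $m$ denotes a number of registers, and we always assume
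\[
m\le N^{1/400}.
\]
Section~\ref{sec:lower_prelim} bounds the effect of a rotation on Gaussian random states. Section~\ref{sec:construction} relates these states to random Hamiltonians and builds the hard pair. Section~\ref{sec:lower_proof} combines the two.

\subsection{Preliminaries}\label{sec:lower_prelim}
We quote two results. The first replaces oracle calls with copies of a state, a known route to query lower bounds (see, e.g., \cite{WZ23}). It is density matrix exponentiation, applied to $\ket1\ket\nu$ for time $\pi$.

\begin{proposition}[Reflections from copies \cite{LMR14,KLL17}]\label{prop:copies}
For $\eta\in(0,1)$, there is a procedure that consumes $\cO(1/\eta)$ copies of an unknown state $\ket\nu$ and implements the controlled version of $I-2\ket\nu\bra\nu$ within diamond distance $\eta$.
\end{proposition}

\begin{proposition}[Bernstein's inequality {\cite[Chapter 11]{Boa54}}]\label{prop:bernstein}
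If $f$ is a finite linear combination of functions $\omega\mapsto e^{\im\theta\omega}$ with $\theta\in[-\theta_0,\theta_0]$, then $\sup_\R|f'|\le\theta_0\sup_\R|f|$.
\end{proposition}

The memory bound enters only through the next statement. The idea that $S$ qubits are worth a factor of about $2^S$ over classical communication is used in \cite{AS24}.

\begin{proposition}\label{prop:transpose}
Suppose that a test on $m$ registers processes the first $j$ of them, retains only classical data and $S$ qubits, and then processes the others. Its acceptance operator $M$ satisfies $\|M^{\tp_j}\|\le2^S$.
\end{proposition}
\begin{proof}
Let $\Phi$ be the channel from the first $j$ registers to the retained data. Then $M=(\Phi^*\otimes\mathrm{id})(\sum_z\ket z\bra z\otimes M_z)$, where $z$ is the classical part and $0\preceq M_z\preceq I$ acts on the $S$ qubits and the last $m-j$ registers. View $M_z$ as a $2^S\times2^S$ matrix of blocks, each of norm at most $1$. Transposing every block preserves its norm, so the resulting matrix has norm at most $2^S$. The map $\Phi^*\otimes\mathrm{id}$ commutes with this transposition. It is unital and completely positive, and hence does not increase the norm.
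\end{proof}

We now introduce the Gaussian states. Consider $m$ pairs $(a_i,v_i)\in\R^2\times\R^d$ with $\|a_i\|^2+\|v_i\|^2=1$, for any dimension $d$. Let $V$ be an $N\times d$ matrix of independent, circularly symmetric complex Gaussians of variance $1/N$. Define
\begin{equation}\label{eq:Gamma}
\psi_i=a_i\oplus Vv_i\in\Cx^2\oplus\Cx^\chi,\qquad
\Gamma=\E\bigotimes_{i=1}^m\psi_i\psi_i^\dagger .
\end{equation}
The operator $\Gamma$ depends on the $v_i$ only through their Gram matrix. For a unit vector $v$ we have $\E\|Vv\|^{2m}=\prod_{i=0}^{m-1}(1+i/N)\le e^{m^2/N}$. By convexity, for all $a$ and $v$,
\begin{equation}\label{eq:moment}
\E\|a\oplus Vv\|^{2m}\le e^{m^2/N}\big(\|a\|^2+\|v\|^2\big)^m .
\end{equation}
By H\"older's inequality, a product of at most $2m$ factors $\|\psi_i\|$ therefore has expectation at most $e^{m^2/N}$. In particular $\Tr\Gamma\le1+o(1)$.

The following proposition is the central step. The decay of permutation operators under partial transposition, which drives its proof, is familiar from work on data hiding; see \cite{Har23}.

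\begin{proposition}[Rotation across a cut]\label{prop:rotation}
Let $0\preceq M\preceq I$ satisfy $\|M^{\tp_j}\|\le2^S$, and let $D=\lfloor4S/\log_2N\rfloor$. Let $F\in SO(d)$, and let $\Gamma'$ be obtained from $\Gamma$ by replacing $v_i$ with $Fv_i$ for all $i>j$. Then
\[
|\Tr M(\Gamma'-\Gamma)|\le\pi D\,\|F-I\|+8N^{-1/12}.
\]
\end{proposition}
\begin{proof}
Write $F=e^{Y}$, with $Y$ real antisymmetric and $\|Y\|\le\frac\pi2\|F-I\|$. For $\omega\in\R$, define $\Gamma(\omega)$ by using $e^{\omega Y}$ in place of $F$.

Wick's formula expands $\Gamma(\omega)$ as a sum over the partial matchings between the $m$ kets and the $m$ bras in \eqref{eq:Gamma}. An unmatched ket or bra contributes $a_i$ or $a_i^\dagger$. If ket $i$ is matched with bra $i'$, the pair contributes
\[
\frac{v_i\cdot v_{i'}}{N}\sum_{x\in\chi}\ket x_i\bra x_{i'},
\]
where the vectors are taken after the rotation. Call the pair \emph{crossing} if exactly one of $i,i'$ exceeds $j$. Let $\Gamma_r(\omega)$ be the sum over the matchings with exactly $r$ crossing pairs. Only crossing pairs depend on $\omega$, each through frequencies of modulus at most $\|Y\|$. Hence $\Gamma_r(\omega)$ has frequencies of modulus at most $r\|Y\|$.

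We claim that, for all $\omega$,
\begin{equation}\label{eq:decay}
\|\Gamma_r(\omega)^{\tp_j}\|_1\le2m^{2r}N^{-r/2}\le2N^{-r/3}.
\end{equation}
There are at most $m^{2r}$ choices for the set of crossing pairs. Fix one, and sum over the matchings within each side. By Wick's formula again, the result is the expectation of a tensor product of the $r$ crossing terms and the remaining kets $\psi_i$ and bras $\psi_i^\dagger$, where now the two sides use independent copies of $V$. After partial transposition, each crossing term joins two kets or two bras. It is then a vector, or a covector, of norm at most $N^{-1}\sqrt N$. The operator inside the expectation thus has rank at most one, and its trace norm is at most $N^{-r/2}$ times the product of the remaining norms $\|\psi_i\|$. That product has expectation at most $2$, by \eqref{eq:moment} and H\"older's inequality. This proves \eqref{eq:decay}.

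Put $f(\omega)=\sum_{r\le D}\Tr M\Gamma_r(\omega)$. Since $\Tr M\Gamma_r=\Tr M^{\tp_j}\Gamma_r^{\tp_j}$ and $2^S<N^{(D+1)/4}$,
\[
|\Tr M\Gamma(\omega)-f(\omega)|\le2^S\sum_{r>D}2N^{-r/3}\le4N^{-(D+1)/12}\le4N^{-1/12}.
\]
As $0\le\Tr M\Gamma(\omega)\le1+o(1)$, we get $|f|\le2$ on $\R$. Proposition~\ref{prop:bernstein} gives $|f(1)-f(0)|\le2D\|Y\|\le\pi D\|F-I\|$, and the statement follows.
\end{proof}

\subsection{Construction of the Hamiltonians}\label{sec:construction}
A \emph{profile} is a probability distribution $p$ on a set of at most $q$ \emph{classes}, together with an integer energy $E_\tau\in[0,q/5]$ for each class $\tau$. We require that $p_\tau\ge N^{-0.3}$ for all $\tau$, and that exactly one class, called $C$, has energy $0$.

A profile defines a random function $H$: each $x\in\chi$ independently receives a class $\tau(x)\sim p$, and $H(x)=E_{\tau(x)}$. We call the outcome \emph{typical} if the size of every class is within a factor $1\pm N^{-1/3}$ of its mean. By Chebyshev's inequality this fails with probability at most $qN^{2/3-0.7}=o(1)$. Let $\bar\mu_\beta$ be the unit vector, indexed by classes, obtained by normalizing $(\sqrt{p_\tau}\,e^{-\beta E_\tau/2})_\tau$.

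We first show that copies of the oracle states look Gaussian, apart from their components along the two known vectors. This is a version, for several correlated states, of the pseudorandomness of subset states \cite{GB23,JMW23}. Let $J$ be the real isometry into $\Cx^2\oplus\Cx^\chi$ that sends $\ket\bot$ and $\ket{\mu_0}$ to the two basis vectors of $\Cx^2$, and fixes the vectors of $\Cx^\chi$ orthogonal to $\ket{\mu_0}$.

\begin{proposition}[Gaussian approximation]\label{prop:gaussian}
Fix a profile and $\beta_1,\dots,\beta_m\in[0,\infty)$. Let $o,\hat\mu_1,\dots,\hat\mu_m\in\R^d$ be unit vectors whose Gram matrix agrees with that of $\bar\mu_0,\bar\mu_{\beta_1},\dots,\bar\mu_{\beta_m}$ up to $\cO(N^{-1/100})$ in each entry. Define $\Gamma$ by \eqref{eq:Gamma} with
\begin{equation}\label{eq:av}
\gamma_i=o\cdot\hat\mu_i,\qquad a_i=\frac{(1,-\gamma_i)}{\sqrt2},\qquad v_i=\frac{\gamma_io-\hat\mu_i}{\sqrt2}.
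\end{equation}
Then $\Psi=\bigotimes_iJ\ket{\nu_{\beta_i}}$ satisfies $\|\E_H\Psi\Psi^\dagger-\Gamma\|_1=o(1)$.
\end{proposition}
\begin{proof}
Suppose first that $o=\bar\mu_0$ and $\hat\mu_i=\bar\mu_{\beta_i}$. Let $W$ be the matrix whose row $x$ has the entry $(Np_{\tau(x)})^{-1/2}$ in column $\tau(x)$, and zeros elsewhere. Then $W\bar\mu_0=\ket{\mu_0}$, and $W\bar\mu_\beta$ is a positive multiple of $\ket{\mu_\beta}$. For typical $H$ we have $\|W^\tp W-I\|\le N^{-1/3}$. Since $v_i\perp\bar\mu_0$, it follows that
\[
J\ket{\nu_{\beta_i}}=a_i\oplus Wv_i+\cO(N^{-1/3}).
\]
Hence $\tilde\Psi=\bigotimes_i(a_i\oplus Wv_i)$ is within $o(1)$ of $\Psi$.

Let $\Pi$ project onto the basis strings in which no element of $\chi$ is repeated. For typical $H$, the amplitude of $J\ket{\nu_\beta}$ on any $x\in\chi$ has square $\cO(N^{-0.7})$, because it is constant on the class of $x$. So $\|\Psi-\Pi\Psi\|^2=\cO(m^2N^{-0.7})$, and
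\begin{equation}\label{eq:typical}
\|\Psi-\Pi\tilde\Psi\|=o(1)\quad\text{for typical }H.
\end{equation}

The rows of $W$ are independent, and
\[
\E(Wv_i)_x=\frac{\bar\mu_0\cdot v_i}{\sqrt N}=0,\qquad \E(Wv_i)_x(Wv_{i'})_x=\frac{v_i\cdot v_{i'}}N .
\]
In an entry of $\Pi\tilde\Psi\tilde\Psi^\dagger\Pi$, each $x$ occurs in at most one ket and at most one bra. Only the two moments above enter its expectation, and they agree with the corresponding moments of $V$. Therefore
\[
\E_H\,\Pi\tilde\Psi\tilde\Psi^\dagger\Pi=\Pi\Gamma\Pi .
\]
The trace of this operator is the probability of no repetition when each register $i$ independently receives, with probability $\|v_i\|^2$, a uniform element of $\chi$. It lies in $[1-m^2/N,1]$. By \eqref{eq:typical}, typical outcomes contribute $1-o(1)$ to this trace, so the other outcomes contribute $o(1)$. Using \eqref{eq:typical} once more, $\|\E_H\Psi\Psi^\dagger-\Pi\Gamma\Pi\|_1=o(1)$. Moreover, $\Tr\Gamma\le1+o(1)$ gives
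\[
\|\Gamma-\Pi\Gamma\Pi\|_1\le2\sqrt{\Tr\Gamma\cdot\Tr(I-\Pi)\Gamma}=o(1).
\]
This settles the special case.

In the general case, each $a_i$ and each entry of the Gram matrix of the $v_i$ differs from the special case by $\cO(N^{-1/100})$. In both cases we may take the $v_i$ to be the columns of the square root of their Gram matrix, which does not alter $\Gamma$. For positive semidefinite matrices, $\|\sqrt G-\sqrt{G'}\|\le\sqrt{\|G-G'\|}$. So corresponding pairs $(a_i,v_i)$ are now at distance $\cO(\sqrt m\,N^{-1/200})$. Replace the $2m$ kets and bras in \eqref{eq:Gamma} one at a time. By \eqref{eq:moment} and H\"older's inequality, $\Gamma$ changes by $\cO(m^{3/2}N^{-1/200})=o(1)$ in trace norm.
\end{proof}

Our two profiles pass through three phases as the system cools, with transitions at $\beta=1$ and $\beta=3$. We would like the second profile to have all its nonzero energies raised by $\epsilon$, and its number of ground states lowered so that the transitions stay in place. Energies must be integers, so we spread each excited level into a discrete Gaussian band and move the center of the band.

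\begin{proposition}[The hard pair]\label{prop:pair}
Let $0<\epsilon\le1/4$, and write $\approx$ for equality up to an additive $\cO(N^{-1/100})$. There are two profiles $p^0,p^\epsilon$, a unit vector $o\in\R^d$, and smooth families of unit vectors $\hat\mu_\beta\in\R^d$ and rotations $F_\beta\in SO(d)$ with $F_\beta o=o$, for $\beta\in[0,4]$, such that:
\begin{enumerate}
\item[(a)] $p^\epsilon_C/p^0_C\approx e^{-3\epsilon}$, and $\bar\mu^0_4(C)\approx\bar\mu^\epsilon_4(C)\approx1$;
\item[(b)] $\hat\mu_0\approx o$, and for all $\beta,\beta'\in[0,4]$,
\[
\bar\mu^0_\beta\cdot\bar\mu^0_{\beta'}\approx\hat\mu_\beta\cdot\hat\mu_{\beta'},\qquad
\bar\mu^\epsilon_\beta\cdot\bar\mu^\epsilon_{\beta'}\approx(F_\beta\hat\mu_\beta)\cdot(F_{\beta'}\hat\mu_{\beta'});
\]
\item[(c)] the length $\ell=\int_0^4\|\partial_\beta F_\beta\|\dd\beta$ is $\cO(\epsilon/q)$.
\end{enumerate}
If (c) is weakened to $\ell=\cO(\epsilon)$, both profiles can be taken to have only the energies $0,E,2E$, for one integer $E>0$.
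\end{proposition}
\begin{proof}
Let $\lambda=\lfloor q/100\rfloor$, so that $e^{-\lambda}\approx0$. For $\delta\in\{0,\epsilon\}$ and integers $|j|\le6\lambda$, put $y_j=(2\pi\lambda)^{-1/2}e^{-(j-\delta)^2/(2\lambda)}$. The probabilities in $p^\delta$ are proportional to the weights in the following table.
\[
\begin{array}{c|ccc}
\text{class}&(A,j)&(B,j)&C\\\hline
\text{energy}&14\lambda+j&7\lambda+j&0\\
\text{weight}&y_j&e^{-7\lambda}y_j&e^{-47\lambda/2-3\delta}
\end{array}
\]
For $\beta\in[0,4]$, completing the square gives
\begin{equation}\label{eq:band}
\begin{split}
Y_\delta(\beta):=\sum_jy_je^{-\beta j}
&=e^{\lambda\beta^2/2-\delta\beta}\sum_{|j|\le6\lambda}\frac{e^{-(j-\delta+\lambda\beta)^2/(2\lambda)}}{\sqrt{2\pi\lambda}}\\
&=e^{\lambda\beta^2/2-\delta\beta}\big(1+\cO(e^{-\lambda})\big).
\end{split}
\end{equation}
Indeed, the sum over all integers is $1+\cO(e^{-2\pi^2\lambda})$ by Poisson summation, and the omitted terms are at distance at least $2\lambda$ from the center. The total weight is thus $1+\cO(e^{-\lambda})$, which gives the first part of (a). Every weight is at least $e^{-26\lambda}$, there are $24\lambda+3$ classes, and the nonzero energies lie in $[\lambda,20\lambda]$. So $p^0$ and $p^\epsilon$ are profiles.

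Let $\iota^\delta_\beta$ be the unit vector with entries $\sqrt{y_je^{-\beta j}/Y_\delta(\beta)}$. By \eqref{eq:band},
\begin{equation}\label{eq:iota}
\iota^\delta_\beta\cdot\iota^\delta_{\beta'}=\frac{Y_\delta((\beta+\beta')/2)}{\sqrt{Y_\delta(\beta)Y_\delta(\beta')}}\approx e^{-\lambda(\beta-\beta')^2/8},
\end{equation}
and the right side does not depend on $\delta$. In the blocks $A,B,C$ we have
\[
\bar\mu^\delta_\beta=\big(\cos\alpha^*\,\iota^\delta_\beta,\ \sin\alpha^*\cos\phi^*\,\iota^\delta_\beta,\ \sin\alpha^*\sin\phi^*\big),
\]
where, with $u(\beta)=\lambda(\beta-3)(11-\beta)/2$,
\[
\tan^2\phi^*=e^{u(\beta)+\delta(\beta-3)}\big(1+\cO(e^{-\lambda})\big),\qquad
\tan^2\alpha^*=e^{7\lambda(\beta-1)}(1+\tan^2\phi^*).
\]
Taking $\beta=4$ gives the second part of (a). Let $g(y)=\arctan e^{y/2}$, for which $|g'(y)|,|g''(y)|\le e^{-|y|/2}$, and define
\[
\alpha(\beta)=g\big(7\lambda(\beta-1)\big),\qquad \phi_\delta(\beta)=g\big(u(\beta)+\delta(\beta-3)\big).
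\]
Clearly $\phi^*\approx\phi_\delta$. Also $\alpha^*\approx\alpha$: for $\beta\le2$ we have $\tan^2\phi^*\approx0$, and for $\beta\ge2$ both angles are $\approx\pi/2$.

Write $\iota_\beta=\iota^0_\beta$, and set
\[
o=(\iota_0,0,0),\qquad
\hat\mu_\beta=\big(\cos\alpha\,\iota_\beta,\ \sin\alpha\cos\phi_0\,\iota_\beta,\ \sin\alpha\sin\phi_0\big).
\]
Let $F_\beta$ rotate $(0,\iota_\beta,0)$ toward $(0,0,1)$ by the angle $\Delta(\beta)=\phi_\epsilon(\beta)-\phi_0(\beta)$, and fix the orthogonal complement of these two vectors. It fixes $o$, and it replaces $\phi_0$ with $\phi_\epsilon$ in $\hat\mu_\beta$. Part (b) now follows from \eqref{eq:iota} and $\alpha(0)\approx0$.

For (c), put $s=\beta-3$, so that $\Delta=\int_0^\epsilon s\,g'(u+\delta s)\dd\delta$. On $[0,4]$ we have $|u+\delta s|\ge2\lambda|s|$ and $|u'+\delta|\le8\lambda$. Therefore
\[
|\Delta|\le\epsilon|s|e^{-\lambda|s|},\qquad |\Delta'|\le\epsilon(1+8\lambda|s|)e^{-\lambda|s|}.
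\]
The norm $\|\partial_\beta\iota_\beta\|$ is half the standard deviation of a variable with values in $[-6\lambda,6\lambda]$, so it is at most $3\lambda$. Differentiating the antisymmetric generator of $F_\beta$, we obtain
\[
\|\partial_\beta F_\beta\|\le|\Delta'|+2|\Delta|\,\|\partial_\beta\iota_\beta\|\le\epsilon(1+14\lambda|s|)e^{-\lambda|s|}.
\]
Integration gives $\ell\le30\epsilon/\lambda$.

For the last statement, use three classes $A,B,C$, with energies $14\lambda,7\lambda,0$ and weights $1,e^{-7\lambda},e^{-28\lambda-3\delta}$. The proofs of (a) and (b) apply with $\iota^\delta_\beta=1$ and $\phi^*=\phi_\delta=g(7\lambda(\beta-3)-3\delta)$. The plane of rotation is now fixed, so $\ell=\int_0^4|\Delta'|\le3\epsilon\int_\R|g''|=\cO(\epsilon)$.
\end{proof}

\subsection{Proof}\label{sec:lower_proof}
The precise form of Theorem~\ref{thm:lower_informal} is the following.

\begin{theorem}[Lower bound on memory]\label{thm:lower}
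Let $c=1/3000$, let $N$ be sufficiently large, and let $N^{-c}\le\epsilon\le1/4$ and $T\le N^c$. Suppose that an $(S,P,T)$-algorithm estimates $\Zp(+\infty)$ with error $\epsilon$ for all Hamiltonians $H:\chi\to\{0,\dots,n\}$. If $n\ge q/5$, then $S=\varOmega(q+q^2/(\epsilon P))$. If $n\ge2$, then $S=\varOmega(q+q/(\epsilon P))$.
\end{theorem}
\begin{proof}
We may assume that $T=\lfloor N^c\rfloor$. Since every stage makes a call, we may also assume $P\le T$. We implement $R_\beta$ with $U_\beta$, so there are at most $2T$ calls to $U_\beta$ and no others.

Let $n\ge q/5$, and draw $H$ from one of the profiles $p^0,p^\epsilon$ of Proposition~\ref{prop:pair}. Accept if $\hat Z\ge e^{-3\epsilon/2}Np^0_C$. For typical $H$ we have $\Zp(+\infty)=(1\pm N^{-1/3})Np_C$. By (a), and because $N^{-1/100}=o(\epsilon)$, a correct estimate leads to acceptance under $p^0$ and to rejection under $p^\epsilon$. The two acceptance probabilities thus differ by at least $1/3-o(1)$.

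\emph{Rounding the temperatures.} Take the grid of multiples of $T^{-2}$ in $[0,4]$, and answer each call at the largest grid point not exceeding the requested $\beta$. This keeps sweeps monotone. If $\beta\le4$, the Gibbs state changes by at most $qT^{-2}$, because its derivative in $\beta$ has norm at most $\max H$. If $\beta>4$ and $H$ is typical, both Gibbs states are within $\cO(N^{-1/200})$ of $\ket{\mu_{+\infty}}$. This follows from (a), since the Gibbs probability of $C$ increases with $\beta$. Over $2T$ calls, the acceptance probabilities change by $o(1)$.

\emph{Passing to a fixed stream of copies.} Simulate each call by Proposition~\ref{prop:copies} with $\eta=T^{-2}$, which again costs $o(1)$. A \emph{block} at a grid point $\beta$ consists of $\cO(T^3)$ copies of $\ket{\nu_\beta}$, enough for all $2T$ calls. Arrange blocks in a stream that runs through the grid upward and then downward, and repeats this $P$ times. The stream has $m=\cO(PT^5)\le N^{1/400}$ registers. Their inverse temperatures $\beta_1,\dots,\beta_m$ depend neither on $H$ nor on the execution.

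When a stage begins, the simulator advances to the first block, the current one included, that has the required grid point. It discards the blocks that it leaves behind. It never runs out of blocks: sweep number $i$ fits in traversal $2i-1$ or $2i$, and the greedy choice is never later than this assignment.

The simulator leaves a block only between stages, when it holds classical data and at most $S$ qubits. Let $M$ be its acceptance operator, conjugated by $J^{\otimes m}$. Since $J$ is a real isometry acting on each register separately, Proposition~\ref{prop:transpose} gives
\begin{equation}\label{eq:cuts}
0\preceq M\preceq I,\qquad \|M^{\tp_j}\|\le2^S\quad\text{whenever }\beta_j\ne\beta_{j+1}.
\end{equation}

\emph{The hybrid argument.} Write $F_i=F_{\beta_i}$, and define $(a_i,v_i)$ by \eqref{eq:av} from $o$ and $\hat\mu_{\beta_i}$. For $1\le j\le m$, let $\Gamma^{(j)}$ be the operator \eqref{eq:Gamma} for the pairs
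\[
\big(a_i,\ F_{\min\{i,j\}}\,v_i\big),\qquad i=1,\dots,m .
\]
A common rotation of all the $v_i$ does not change $\Gamma$. So, by (b) and Proposition~\ref{prop:gaussian}, $\Gamma^{(1)}$ is within $o(1)$ of the average state of the stream under $p^0$. Since $F_i$ fixes $o$, the same argument shows that $\Gamma^{(m)}$ is within $o(1)$ of the average state under $p^\epsilon$.

We pass from $\Gamma^{(j)}$ to $\Gamma^{(j+1)}$ by applying $F_{j+1}F_j^\tp$ to the vectors with index $i>j$. This does nothing if $\beta_j=\beta_{j+1}$, and otherwise \eqref{eq:cuts} allows us to use Proposition~\ref{prop:rotation}. The stream consists of $2P$ monotone traversals of the grid, so
\[
\frac13-o(1)\le\pi D\sum_{j<m}\|F_{j+1}-F_j\|+8mN^{-1/12}\le2\pi DP\ell+o(1).
\]
It follows that the integer $D=\lfloor4S/\log_2N\rfloor$ is at least $1$, and also at least $1/(20P\ell)$. With $\ell=\cO(\epsilon/q)$ we obtain the first bound.

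For $n\ge2$, use the profiles with energies $0,E,2E$, and run the algorithm on $H/E$. This Hamiltonian has the same $\Zp(+\infty)$ as $H$, and a call for it at $\beta$ is a call for $H$ at $\beta/E$. The same proof, with $\ell=\cO(\epsilon)$, gives the second bound.
\end{proof}

\section{Quantum upper bound}\label{sec:upper}
The algorithm cools a register slowly under a multiple of $I-\ket{\mu_\beta}\bra{\mu_\beta}$. The register follows the Gibbs state and acquires a small phase. For a geometric schedule, the leading term of this phase is proportional to $\ln(\Zp(0)/\Zp(+\infty))$. Phases add in the same way across registers and across sweeps, which is why memory and sweeps can be exchanged.

\subsection{Preliminaries}
Assume $N\ge3$ and $\epsilon\le1/4$. Let $z=\ln\Zp$. This function is convex and nonincreasing, with $z(0)=q$ and $z(+\infty)\ge0$. Let $K=C_0q$ for a large constant $C_0$, and parametrize the Gibbs states by
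\[
\beta(t)=e^{t/K},\qquad \mu(t)=\ket{\mu_{\beta(t)}}\in\R^\chi .
\]
Dots denote derivatives in $t$. The derivative of $\ket{\mu_\beta}$ in $\beta$ has squared norm $z''(\beta)/4$, so integration by parts gives
\begin{equation}\label{eq:identity}
\int_\R\|\dot\mu\|^2\dd t=\frac1{4K}\int_0^\infty\beta z''(\beta)\dd\beta=\frac{q-z(+\infty)}{4K}.
\end{equation}
This is the thermodynamic formula for entropy as an integral of heat capacity. The relation between such integrals of the metric and non-adiabatic corrections is well known \cite{KSMP17}. What we need is control of the higher corrections, uniformly in $H$. It comes from the following estimate.

\begin{proposition}[Analyticity]\label{prop:analytic}
If $C_0$ is large enough, there is a function $b:\R\to[0,1/10]$ with
\[
\int_\R b^2\le1,\qquad b(t)^2=\cO\big(\min\{n\beta(t),\,Ne^{-\beta(t)/2}\}\big),
\]
such that for each $t\in\R$ the curve $\mu$ extends analytically to the disc $|s-t|<2$, with $\mu^\tp\mu=1$. For $|s-t|\le1$ it satisfies $\|\mu(s)\|\le1.1$ and $\|\dot\mu(s)\|\le b(t)$.
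\end{proposition}
\begin{proof}
Let $\gamma=4/K\le1/2$ and $\kappa(\beta)=z((1-\gamma)\beta)+z((1+\gamma)\beta)-2z(\beta)$. Then
\begin{equation}\label{eq:kappa}
0\le\kappa(\beta)\le z((1-\gamma)\beta)-z(\beta)\le\min\{4/C_0,\ n\beta,\ Ne^{-\beta/2}\}.
\end{equation}
The three bounds come from convexity, from $|z'|\le n$, and from $\Zp(\beta/2)\le\Zp(+\infty)+Ne^{-\beta/2}$, respectively. Frullani's integral gives
\begin{equation}\label{eq:frullani}
\int_\R\kappa(\beta(t))\dd t=K\int_0^\infty\frac{\kappa(\beta)}{\beta}\dd\beta
=K\big(q-z(+\infty)\big)\ln\frac1{1-\gamma^2}\le\frac{32}{C_0}.
\end{equation}

Fix $t$, put $\beta=\beta(t)$, and let $\E$ refer to the Gibbs distribution at $\beta$. For complex $s$ with $|s-t|\le2$ we have $\beta(s)=(1+\sigma)\beta$ with $|\sigma|\le\gamma$. Let $Y=\beta(H-\E H)$ and $\zeta(s)=(e^{-\sigma Y/2}-1)\mu(t)$, where the product is entrywise. Since $|e^{-\sigma Y/2}-1|\le|e^{\gamma Y/2}-e^{-\gamma Y/2}|$ and $\E e^{\pm\gamma Y}\ge1$,
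\[
\|\zeta(s)\|^2\le\E e^{\gamma Y}+\E e^{-\gamma Y}-2\le\E e^{\gamma Y}\,\E e^{-\gamma Y}-1=e^{\kappa(\beta)}-1 .
\]
This is small by \eqref{eq:kappa}. Hence the formula
\[
\mu(s)=\frac{\mu(t)+\zeta(s)}{\sqrt{(\mu(t)+\zeta(s))^\tp(\mu(t)+\zeta(s))}},
\]
which holds for real $s$, defines an analytic extension. It satisfies $\|\mu(s)-\mu(t)\|\le b(t):=C\sqrt{\kappa(\beta(t))}$, where $C$ does not depend on $C_0$. Cauchy's estimate gives the bound on $\dot\mu$. The other claims follow from \eqref{eq:kappa} and \eqref{eq:frullani} when $C_0$ is large.
\end{proof}

Recall that $X=q\ln(en)/\epsilon$. For a large constant $C_1$, on which the implied constants below do not depend, put
\[
k=\lceil C_1\log_2X\rceil,\qquad \eta=2^{-k},\qquad \rho=\frac1{10k}.
\]
Define $t_0,t_1$ by $\beta(t_0)=\eta^2/n$ and $\beta(t_1)=2\ln(N/\eta^2)$. Then $L=t_1-t_0$ satisfies $1\le L=\cO(qk\ln(en))$, and $L\eta\le1$. We have $\|\mu(t_0)-\ket{\mu_0}\|\le\eta^2$, and Proposition~\ref{prop:analytic} gives
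\begin{equation}\label{eq:ends}
b(t_0),\,b(t_1)=\cO(\eta),\qquad \int_{\R\setminus[t_0,t_1]}\|\dot\mu\|^2\dd t=\cO(K\eta^2).
\end{equation}

Let $Q(t)=I-\mu(t)\mu(t)^\tp$. For real $y\ne0$, let $\mathcal U_y$ be the unitary evolution from $t_0$ to $t_1$ under the equation $\im\dot\psi=y^{-1}Q(t)\psi$. We analyze it by adiabatic iteration, a method that goes back to \cite{Ber87,Nen93}.

\begin{proposition}[The phase of one sweep]\label{prop:phase}
There is an odd real polynomial $f$, with $|f(y)|\le2\rho$ for all complex $|y|\le\rho$, such that
\[
f'(0)=\int_{t_0}^{t_1}\|\dot\mu\|^2\dd t,\qquad
\big\|\mathcal U_y\ket{\mu_0}-e^{\im f(y)}\mu(t_1)\big\|=\cO(L\eta)
\]
for all real $y$ with $0<|y|\le\rho$.
\end{proposition}
\begin{proof}
For a complex parameter $|\xi|\le\rho$, define curves $w_j$ by
\[
w_0=0,\qquad w_{j+1}=\xi\big(\dot\mu+Q\dot w_j+(\dot\mu^\tp w_j)\,w_j\big).
\]
By induction, $\mu^\tp w_j=0$, and for real $t$ the vector $w_j(t)$ is a polynomial in $\xi$ with real coefficients. For $j\ge1$ its terms of degree at most one are $\xi\dot\mu$. The differences $d_j=w_{j+1}-w_j$ satisfy $d_0=\xi\dot\mu$ and
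\[
d_j=\xi\big(Q\dot d_{j-1}+(\dot\mu^\tp d_{j-1})\,w_j+(\dot\mu^\tp w_{j-1})\,d_{j-1}\big).
\]
We claim that, for real $t$ and $0\le j\le k$,
\[
\|d_j(s)\|\le2^{-j}|\xi|\,b(t)\qquad\text{whenever }|s-t|\le1-j/k .
\]
The case $j=0$ is Proposition~\ref{prop:analytic}. In the inductive step we have $\|w_j\|,\|w_{j-1}\|\le2|\xi|b(t)\le1$ and $\|Q\|\le3$. Cauchy's estimate bounds $\dot d_{j-1}$ at the cost of a factor $k$. The bound on $d_{j-1}$ is therefore multiplied by at most $|\xi|(3k+2)\le1/2$, which proves the claim. With $w=w_k$, we get on the real line
\begin{equation}\label{eq:w}
\|w(t)\|\le2|\xi|\,b(t),\qquad \|d_k(t)\|\le\eta|\xi| .
\end{equation}

Let $\Lambda(t,\xi)=\int_{t_0}^t\dot\mu^\tp w$ and
\[
f(y)=\frac{\Lambda(t_1,\im y)-\Lambda(t_1,-\im y)}{2\im}.
\]
This is an odd real polynomial with the stated derivative at $0$. By \eqref{eq:w}, $|\Lambda(t_1,\xi)|\le2|\xi|\int b^2\le2\rho$, which bounds $f$ on the disc.

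Now let $\xi=\im y$ with $y$ real, and put $\varphi=e^{\Lambda}(\mu+w)$. Differentiating $\mu^\tp w=0$ gives $\dot w=Q\dot w-(\dot\mu^\tp w)\mu$. Consequently
\[
\dot\varphi=e^\Lambda\big(\dot\mu+Q\dot w+(\dot\mu^\tp w)w\big)
=\frac{e^\Lambda w_{k+1}}{\xi}
=-\frac{\im}{y}\,Q\varphi+\frac{e^\Lambda d_k}{\xi}.
\]
Since $\mu$ is real and orthogonal to $w$, the last term has norm at most $\eta|e^\Lambda|\le\eta\|\varphi\|$. The exact evolution is unitary, so Duhamel's formula and Gr\"onwall's inequality give
\[
\|\varphi(t_1)-\mathcal U_y\varphi(t_0)\|\le(e^{L\eta}-1)\|\varphi(t_0)\| .
\]
By \eqref{eq:ends} and \eqref{eq:w}, $\varphi(t_0)=\ket{\mu_0}+\cO(\eta)$ and $\varphi(t_1)=e^{\Lambda(t_1,\im y)}(\mu(t_1)+\cO(\eta))$. Comparing norms shows that $|e^{\Lambda(t_1,\im y)}|=1+\cO(L\eta)$. The imaginary part of $\Lambda(t_1,\im y)$ is $f(y)$, and the proof is complete.
\end{proof}

Finally, we recall phase estimation in the form that we use.

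\begin{proposition}[Phase estimation \cite{CEMM98}]\label{prop:pe}
Let $|\theta|\le1/2$ and $0<\delta<1/2$. One can estimate $\theta$ within $\delta$, with probability at least $4/5$, by preparing $\cO(\log(1/\delta))$ qubits in the state $\ket+$, applying the gate $\operatorname{diag}(e^{-\im\theta},e^{\im\theta})$ a fixed number of times to each of them, and measuring in the Fourier basis. The total number of these gates is $\cO(1/\delta)$.
\end{proposition}

\subsection{Proof}
The precise form of Theorem~\ref{thm:upper_informal} is the following.

\begin{theorem}[Upper bound on memory]\label{thm:upper}
Let $N\ge3$, $n\ge1$, $0<\epsilon\le1/4$ and $X=q\ln(en)/\epsilon$. For every integer $P\ge1$ there is an algorithm that estimates $\Zp(+\infty)$ with error $\epsilon$, makes $X^{\cO(1)}$ calls to the controlled reflections $R_\beta$ along at most $P$ sweeps with nondecreasing $\beta$, and uses
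\[
\cO\left(q+\log^3X+\frac{q^2\log^4X}{\epsilon P}\right)
\]
qubits, workspace included. Its temperatures do not depend on $H$.
\end{theorem}
\begin{proof}
\emph{A phase gate from one register and one sweep.} Take a control qubit and a register in the state $\ket{\mu_0}$. Apply $\mathcal U_y$ if the control is $1$, and $\mathcal U_{-y}$ if it is $0$. By Proposition~\ref{prop:phase}, up to error $\cO(L\eta)$ the register ends in $\mu(t_1)$ in both cases, and the control undergoes
\[
G_y=\operatorname{diag}\big(e^{-\im f(y)},e^{\im f(y)}\big).
\]
The register can then be reset.

To implement the evolution, cut $[t_0,t_1]$ into $\cO(L/(\eta|y|))$ intervals of length at most $\eta|y|$, and freeze $Q$ on each of them. Since $\|\dot Q\|\le1$, this adds an error of at most $L\eta$. On one interval we apply a phase, with a sign given by the control, to the orthogonal complement of a Gibbs state. This takes two controlled calls to $R_\beta$: one marks the complement in an ancilla qubit, and the other erases the mark. The calls are made in order of nondecreasing $\beta$.

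\emph{Extracting the leading term.} Let $h=\rho/(3k)$. By the residue theorem and the oddness of $f$,
\[
f'(0)-\frac1h\sum_{j=1}^kc_jf(jh)
=\frac1{2\pi\im}\oint_{|y|=\rho}\frac{f(y)}{y^2}\prod_{j=1}^k\frac{(jh)^2}{(jh)^2-y^2}\dd y,
\]
where
\[
c_j=\frac{2(-1)^{j+1}(k!)^2}{j\,(k-j)!\,(k+j)!},\qquad |c_j|\le\frac2j .
\]
Each factor of the product has modulus at most $1/8$ on the contour, so the right side has modulus at most $2\cdot8^{-k}\le\eta$.

Suppose that we have estimates $\hat f_j$ of $f(jh)$, for $1\le j\le k$, each within
\[
\delta=\frac{\epsilon h}{32K(1+\ln k)} .
\]
We output
\[
\hat Z=N\exp\Big(-\frac{4K}h\sum_{j=1}^kc_j\hat f_j\Big).
\]
By \eqref{eq:identity} and \eqref{eq:ends}, $|\ln\hat Z-z(+\infty)|\le\epsilon/4+4K\eta+\cO(K^2\eta^2)$. This is at most $\epsilon/2$ for large $C_1$, so $\hat Z$ has relative error at most $\epsilon$.

\emph{Scheduling.} Obtain each $\hat f_j$ as the median of $\cO(\log k)$ runs of Proposition~\ref{prop:pe} with the gate $G_{jh}$. With ideal gates, all $k$ estimates are correct with probability at least $9/10$. Altogether the runs use $\cO(k^3)$ control qubits, and their number of gates is
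\[
\nu=\cO\left(\frac{k\log k}{\delta}\right)=\cO\left(\frac{qk^4}{\epsilon}\right).
\]
The total error in implementing the gates is $\cO(\nu L\eta)=\cO(X^2k^52^{-k})$, which is below $1/10$ for large $C_1$. The number of reflections is $\cO(\nu L/(\eta h))=X^{\cO(1)}$.

Use $\lceil\nu/P\rceil$ registers, and let each of them implement at most one gate per sweep. The operations on different registers commute, because they act diagonally on the control qubits. We may therefore perform all the calls of a sweep in order of nondecreasing $\beta$. Each register takes $\cO(q)$ qubits, its ancilla included, so the total is $\cO(q\lceil\nu/P\rceil+k^3)$. With $C_1$ now fixed, $k=\cO(\log X)$, and this is the stated bound.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
In the reflection model of \cite{CN24}, the order of the temperatures is a resource. Suppose that $n\ge\frac15\ln|\chi|$, that $\log n$ and $1/\epsilon$ are at most small powers of $|\chi|$, and that at most $|\chi|^c$ reflections are allowed. Then the quantum memory needed with $P$ sweeps is $\log|\chi|+\log^2|\chi|/(\epsilon P)$, up to a factor $\cO(\log^4X)$. Neither classical memory nor fresh Gibbs states at the current temperature reduce it by more than this factor.

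Several questions are left open. Our algorithm uses polynomially many reflections, far more than the known lower bounds, and we do not know whether memory and reflections can be optimized together. For $2\le n\ll\log|\chi|$, our two bounds are up to a further factor $\log|\chi|$ apart. The exponent $c$ is surely not the true one. Finally, it would be useful to know how many evaluations of $H$ are needed to escape the lower bound.

\end{document}
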